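# A Short Proof of Convergence for Stochastic Approximation of Interacting Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Hsieh and Krause showed that noisy and biased discretizations of an interacting particle system track its continuous-time dynamics in Wasserstein distance, and that under dissipativity they approach the limit set of those dynamics. We give a short, self-contained proof of this theorem. The algorithm enters through one Grönwall estimate, which needs no prior moment bound. Combined with Itô's formula for the exact dynamics, that estimate gives a scalar linear recursion, and summing the recursion yields tracking, stability and compactness. The argument also removes one of the original step-size hypotheses.

## 1 Introduction

Particle methods for sampling, for games and for training wide neural networks are usually analyzed in continuous time, although they are run with discrete steps and inexact drifts. The main theorem of Karimi, Hsieh and Krause [1, Theorem 1] connects the two settings. It says that the interpolated iterates form a *Wasserstein asymptotic pseudotrajectory* of the particle SDE. If the drift is also dissipative on average, the iterates have bounded second moments and their limit set lies in that of the SDE.

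The difficulty is that the discretization error depends on the size of the iterates, which is not known in advance. The proof in [1] therefore bounds the moments of the algorithm first, by a nonlinear induction that requires an extra condition on the step-sizes. It then compares the algorithm and the SDE through an intermediate Picard process. The estimate of the accumulated noise, the stability theorem and the passage to limit sets are quoted from the companion paper [2].

**§ Contributions.** We reverse this order. We compare the algorithm with the SDE first, leaving the unknown moment in the error term, and then obtain all moment bounds from the SDE. This has three consequences:

1. One linear recursion replaces both the moment induction and the separate stability theorem. There is no Picard process, and no result of [1] or [2] is used.

2. The extra step-size condition disappears. Any nonincreasing Robbins–Monro sequence is allowed.

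3. The same recursion proves relative compactness in $\mathcal W_2$. The limit-set argument needs this property, and bounded second moments alone do not imply it.

The complete proof occupies Appendices A and B.1.

## 2 Illustration: Gradient Descent–Ascent on a Bilinear Game

The idea is already visible without noise. Descent–ascent on the payoff $xy$ reads $z_{k+1}=(1+\mathrm i\gamma_{k+1})z_k$ in the variable $z=x+\mathrm iy$. This is Euler's method for the rotation $\dot z=\mathrm iz$. Let $h(t)$ be the step-size in use at time $t$, and let $m(t)$ be the largest modulus that the interpolated iterates have reached by then.

Restart the rotation from the interpolation at an integer time $n$. On $[n,n+1]$ the two curves differ by at most $Ch(n)m(n+1)$. Since rotations preserve the modulus, $m(n+1)\le m(n)+Ch(n)m(n+1)$. Summing gives

$$m(n)\le m(n_0)+C\,m(n)\sum_{j\ge n_0}h(j).$$

Now $\int_0^\infty h=\sum_k\gamma_k^2$. For nonincreasing, square-summable steps, the coefficient of $m(n)$ on the right is thus below $1/2$ once $n_0$ is large, and $m(n)\le2m(n_0)$. The error estimate has bounded its own unknown. The general proof follows the same pattern.

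## 3 Dynamics of the Particle Algorithm

### 3.1 The class of algorithms

Fix $N$ and $d$. For $x=(x^1,\dots,x^N)\in\mathbb R^{Nd}$, let $\widehat\mu_x=\frac1N\sum_i\delta_{x^i}$. Given a drift $b:\mathbb R^d\times\mathscr P_2(\mathbb R^d)\to\mathbb R^d$ and a diffusion coefficient $\sigma:\mathbb R^d\times\mathscr P_2(\mathbb R^d)\to\mathbb R^{d\times d}$, put

$$\boldsymbol b(x)=\big(b(x^i,\widehat\mu_x)\big)_{i\le N},\qquad \boldsymbol\sigma(x)=\operatorname{diag}\big(\sigma(x^i,\widehat\mu_x)\big)_{i\le N}.$$

Let $W$ be an $(\mathscr F_t)$-Brownian motion in $\mathbb R^{Nd}$. Let $\gamma_k>0$ be deterministic step-sizes, and set $\tau_k=\gamma_1+\dots+\gamma_k$. The algorithms of [1] have the form

$$x_{k+1}=x_k+\gamma_{k+1}\{\boldsymbol b(x_k)+P_{k+1}\}+\boldsymbol\sigma(x_k)(W_{\tau_{k+1}}-W_{\tau_k}),\tag{PSAA}$$

where $x_0\in L^2$ is $\mathscr F_0$-measurable and each perturbation $P_k$ is $\mathscr F_{\tau_k}$-measurable. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

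### 3.2 Notions from dynamical systems

The continuous-time particle system is

$$dY_s=\boldsymbol b(Y_s)\,ds+\boldsymbol\sigma(Y_s)\,dW_s.\tag{PSDE}$$

We denote by $S_s\nu$ the law of $Y_s$ when $Y_0$ has law $\nu$. For $\tau_k\le t<\tau_{k+1}$, the iterates are interpolated by

$$X_t=x_k+(t-\tau_k)\big(\boldsymbol b(x_k)+\mathbb E[P_{k+1}\mid\mathscr F_t]\big)+\boldsymbol\sigma(x_k)(W_t-W_{\tau_k}).\tag{Int}$$

The *flow* $(\Phi^{(t)}_s)_{s\ge0}$ is the solution of (PSDE) started at $X_t$ and driven by $W^{(t)}_s=W_{t+s}-W_t$. If $\mu_t$ is the law of $X_t$, then $\Phi_s^{(t)}$ has law $S_s\mu_t$.

**Definition 1.** The process $X$ is a *Wasserstein asymptotic pseudotrajectory* (WAPT) if, for every $T>0$,

$$\lim_{t\to\infty}\sup_{0\le s\le T}\mathcal W_2(\mu_{t+s},S_s\mu_t)=0.$$

**Definition 2.** A nonempty compact set $\Lambda\subset\mathscr P_2(\mathbb R^{Nd})$ is *internally chain-transitive* (ICT) if:

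- $S_s\Lambda=\Lambda$ for all $s\ge0$;
- for all $\nu,\nu'\in\Lambda$ and $\eta,T>0$, there are $n\ge1$, points $\nu=\nu_0,\nu_1,\dots,\nu_n=\nu'$ of $\Lambda$ and times $s_i\ge T$ such that $\mathcal W_2(S_{s_i}\nu_i,\nu_{i+1})\le\eta$ for $0\le i<n$.

As in [1, Appendix B.2], inclusion in the *limit set of the SDE* means inclusion in an ICT set. Our Appendix B.2 shows that the theorem would be false if only limit points of individual solutions were counted.

### 3.3 Assumptions

**§ On the coefficients.** The following hold for all $x,y\in\mathbb R^d$ and $\mu,\nu\in\mathscr P_2(\mathbb R^d)$, with fixed constants $L,C_v,K$.

**Assumption 1.** $|b(x,\mu)-b(y,\nu)|+\|\sigma(x,\mu)-\sigma(y,\nu)\|_F\le L\big(|x-y|+\mathcal W_2(\mu,\nu)\big)$.

**Assumption 2.** $\int\langle x,b(x,\mu)\rangle\,\mu(dx)\le C_v\int(|x|+1)\,\mu(dx)$.

**Assumption 3.** $\|\sigma(x,\mu)\|_F\le K$.

**§ On the algorithm.**

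**Assumption 4.** *We have $P_k=U_k+\varepsilon_k$, where $(U_k)$ is a martingale difference sequence with $\mathbb E|U_k|^2\le M_U$, and*

$$\mathbb E\big[|\varepsilon_{k+1}|^2\mid\mathscr F_{\tau_k}\big]\le C_\varepsilon\big(\gamma_{k+1}^2|\boldsymbol b(x_k)|^2+\gamma_{k+1}\big).$$

**Assumption 5.** *The sequence $(\gamma_k)$ is nonincreasing, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.*

These are the hypotheses of [1], without its step-size condition (11). The constant $C_v$ does not depend on $\mu$, which is how [1, Lemma A.1] uses it. "Martingale difference" has its usual meaning, and we use only that the $U_k$ are orthogonal in $L^2$. (The shorthand $\mathbb E[U_{k+1}\mid U_k]=0$ in [1] would not suffice by itself. For independent random signs $A,B$, the sequence $A,B,A,B,\dots$ satisfies it but adds a drift $(A+B)/2$.)

**§ On dissipativity.**

**Definition 3.** The drift is *dissipative on average* if there are $\alpha>0$ and $\beta\in\mathbb R$ such that

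$$\int\langle x,b(x,\mu)\rangle\,\mu(dx)\le-\alpha\int|x|^2\,\mu(dx)+\beta\qquad\text{for all }\mu\in\mathscr P_2(\mathbb R^d).$$

### 3.4 Main Result

**Theorem 1.** *Let Assumptions 1–5 hold.*

- *The interpolation* (Int) *is a WAPT of the flow. In fact, $\sup_{0\le s\le T}\|X_{t+s}-\Phi^{(t)}_s\|_2\to0$ as $t\to\infty$, for every $T>0$.*

- *If $b$ is also dissipative on average, then $\sup_k\mathbb E|x_k|^2<\infty$. The set $\Lambda$ of $\mathcal W_2$-limit points of $(\operatorname{law}(x_k))_k$ is an ICT set of* (PSDE)*, and $\inf_{\nu\in\Lambda}\mathcal W_2(\operatorname{law}(x_k),\nu)\to0$.*

*Proof sketch.* Put $a=\alpha$ in the dissipative case and $a=0$ otherwise. Itô's formula for $\sqrt{1+|x|^2}$ along the flow gives the almost sure inequality

$$|X_{t+1}|\le e^{-a}|X_t|+G_t+D_t,\qquad D_t:=|X_{t+1}-\Phi_1^{(t)}|,\tag{Rec}$$

with $G_t$ bounded in $L^4$. Grönwall's inequality bounds $D_t$ in terms of the unknown second moments. Summing (Rec) and absorbing those moments as in Section 2 gives $\|X_t\|_2=O(1+t)$, which is enough for the first claim. If $a>0$, the same sum bounds $|X_t|$ by a term bounded in $L^4$ plus a term vanishing in $L^2$. This gives stability and compactness together. The ICT property follows by sampling the curve $(\mu_t)$ at equally spaced times. ∎

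**§ A note on the literature.** The only earlier proof we have seen is that of [1], completed by [2]. Karimi's thesis [3] treats the same subject, but we have not compared against its text. The two arguments divide the work as follows.

| Task | Proof in [1] | This proof |
|---|---|---|
| Moment growth | Expansion of the squared update, then an induction through the roots of a quadratic, using condition (11) | Sum (Rec) |
| Tracking | Two comparisons with a Picard process, and a noise estimate from [2] | One direct comparison |
| Bounded moments | Separate theorem from [2] | The same sum, with $a>0$ |
| Compactness and limit set | Quoted from [2, 4] | The same sum, then the triangle inequality |

Several ideas come from earlier work. Lemma 2 below is the classical strong error argument for Euler's scheme [10], which also underlies [1, 2]. Deriving stability of an algorithm from its continuous limit on successive time windows is the method of Borkar and Meyn [6]. Mattingly, Stuart and Higham [7] carry Lyapunov inequalities from an SDE to its discretizations. Walton [8] transfers moment bounds from a restarted SDE to unbiased stochastic approximation, using weak error estimates and $C^3$ coefficients. Our last step reproves the case we need of the limit set theorem of Benaïm and Hirsch [4, 5].

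What we add is the use of the pathwise inequality (Rec) to obtain growth, stability and uniform integrability at once, from second moments of the perturbations. For comparison, the general results of Bianchi, Hachem and Priser [9] on the joint limit $k,N\to\infty$ assume uniform integrability in order to reach $\mathcal W_2$.

## 4 Application: Convergence to Equilibrium

When the particle SDE is ergodic, Theorem 1 identifies the limit of the algorithm. The proof is in Appendix C.

**Corollary 1.** *Let Assumptions 1–5 hold, and let $b$ be dissipative on average. Suppose there is a probability measure $\pi$ such that, for each bounded Lipschitz $f$, we have $\int f\,d(S_s\delta_x)\to\int f\,d\pi$ as $s\to\infty$, locally uniformly in $x$. Then $\operatorname{law}(x_k)\to\pi$ in $\mathcal W_2$.*

**§ Comparison to prior work.** Condition (11) of [1] asks that $\gamma_{k+1}/\gamma_k+p\gamma_k\gamma_{k+1}\le1-\gamma_{k+1}$ for a constant $p>0$. Dividing by $\gamma_{k+1}$ gives $1/\gamma_{k+1}\ge1/\gamma_k+1$, so as printed it forces $\gamma_k=O(1/k)$. Theorem 1 and Corollary 1 also cover $\gamma_k=k^{-q}$ for $1/2<q\le1$, as well as the schedule $\gamma_k\asymp(\sqrt k\log k)^{-1}$ that [1] intends to include.

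## 5 Conclusion and Future Directions

The theorem of [1] follows from a finite-time error estimate for the algorithm and a drift inequality for the SDE. No Lyapunov computation for the discrete scheme is needed. As in [1], our constants depend on $N$. A natural next question is whether a per-particle form of (Rec) gives the uniform integrability in $k$ and $N$ assumed in [9].

## A Properties of the Stacked System

Recall that $a=\alpha$ if $b$ is dissipative on average, and $a=0$ otherwise. The following routine reduction corresponds to [1, Appendix A].

**Lemma 1.** *The maps $\boldsymbol b$ and $\boldsymbol\sigma$ are $2L$-Lipschitz, $\|\boldsymbol\sigma\|_F\le\sqrt NK$, and there is a constant $C$ such that*

$$\langle x,\boldsymbol b(x)\rangle\le-a|x|^2+C(1+|x|)\qquad\text{for all }x\in\mathbb R^{Nd}.$$

*Proof.* Matching $x^i$ with $y^i$ gives $\mathcal W_2^2(\widehat\mu_x,\widehat\mu_y)\le|x-y|^2/N$. Hence

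$$|\boldsymbol b(x)-\boldsymbol b(y)|^2\le2L^2\sum_i\big(|x^i-y^i|^2+|x-y|^2/N\big)=4L^2|x-y|^2,$$

and likewise for $\boldsymbol\sigma$. Summing over the diagonal blocks gives $\|\boldsymbol\sigma\|_F^2\le NK^2$. Finally, $\langle x,\boldsymbol b(x)\rangle=N\int\langle z,b(z,\widehat\mu_x)\rangle\,\widehat\mu_x(dz)$. This is at most $C_v(\sqrt N|x|+N)$ by Assumption 2, and at most $-\alpha|x|^2+N\beta$ in the dissipative case. ∎

Besides Itô's formula, Itô's isometry and Grönwall's inequality, we use three textbook facts.

- **(F1)** An SDE with Lipschitz coefficients and an $L^2$ initial value has a unique strong solution, bounded in $L^2$ on bounded time intervals [11, Section 5.2]. Moreover, $\mathcal W_2(S_s\nu,S_s\nu')\le e^{\lambda s}\mathcal W_2(\nu,\nu')$ for some $\lambda\ge0$. (Drive optimally coupled initial values by one Brownian motion, and apply Itô's formula and Grönwall's inequality to the squared difference.)

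- **(F2)** If $H$ is progressively measurable and $|H|\le\kappa$, then $\|\int_0^1\langle H_s,dW_s\rangle\|_4\le C\kappa$ with $C$ universal. This is a case of the Burkholder–Davis–Gundy inequality [11, Section 3.3].

- **(F3)** If the sequence $(|Z_n|^2)$ is uniformly integrable, then the laws of the $Z_n$ have a $\mathcal W_2$-convergent subsequence [12, Proposition 7.1.5].

## B The Main Theorem

### B.1 Proof of Theorem 1

For $\tau_k\le t<\tau_{k+1}$, put $\overline X_t=x_k$ and $h(t)=\gamma_{k+1}$. The function $h$ is nonincreasing, and by Assumption 5,

$$\int_0^\infty h=\sum_k\gamma_k^2<\infty,\qquad t\,h(t)\le2\int_{t/2}^th\longrightarrow0.\tag{B.1}$$

Let $m(t)=\sup_{u\le t}\|X_u\|_2$. This is finite, because every $x_k$ and $P_{k+1}$ lies in $L^2$ by induction, and only finitely many steps begin by time $t$.

**§ Distance of the interpolation from the flow.**

**Lemma 2.** *For every $T>0$ there is $C_T$ such that, for all $t\ge0$ and $0\le s\le T$,*

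$$\|X_{t+s}-\overline X_{t+s}\|_2+\|X_{t+s}-\Phi^{(t)}_s\|_2\le C_T\big(\sqrt{h(t)}+h(t)\,m(t+T)\big).$$

*Proof.* Let $\Delta=\sqrt{h(t)}+h(t)m(t+T)$. The symbol $\lesssim$ hides constants that may depend on $T$ but not on $t$.

Consider the steps $[\tau_k,\tau_{k+1})$ that meet $[t,t+T]$. Their total length is at most $T+2\gamma_1$. Each of them has $\gamma_{k+1}\le h(t)\le\gamma_1$ and $\|x_k\|_2\le m(t+T)$. The linear growth of $\boldsymbol b$ and Assumption 4 give, in turn,

$$\gamma_{k+1}\|\boldsymbol b(x_k)\|_2\lesssim\Delta,\qquad\|\varepsilon_{k+1}\|_2\lesssim\Delta,\qquad\gamma_{k+1}\|P_{k+1}\|_2\lesssim\Delta.\tag{B.2}$$

Since $\boldsymbol\sigma$ is bounded and conditional expectation contracts $L^2$, it follows from (Int) that

$$\|X_u-\overline X_u\|_2\lesssim\Delta\qquad(t\le u\le t+T).\tag{B.3}$$

For such $u$, let $t\in[\tau_i,\tau_{i+1})$ and $u\in[\tau_j,\tau_{j+1})$. Adding up the updates gives

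$$X_u=X_t+\int_t^u\boldsymbol b(\overline X_v)\,dv+\int_t^u\boldsymbol\sigma(\overline X_v)\,dW_v+R_u,$$

$$R_u=\sum_{k=i}^{j-1}\gamma_{k+1}(U_{k+1}+\varepsilon_{k+1})+(u-\tau_j)\,\mathbb E[P_{j+1}\mid\mathscr F_u]-(t-\tau_i)\,\mathbb E[P_{i+1}\mid\mathscr F_t].$$

By orthogonality, the sum of the $U$-terms has squared $L^2$ norm at most $M_U\sum_{k=i}^{j-1}\gamma_{k+1}^2\lesssim h(t)$. The other terms have total norm $\lesssim\Delta$ by (B.2). Thus $\|R_u\|_2\lesssim\Delta$.

Now subtract the equation of the flow, and put $f(u)=\|\overline X_u-\Phi^{(t)}_{u-t}\|_2^2$. The Lipschitz bounds, Cauchy–Schwarz and Itô's isometry give

$$\|X_u-\Phi^{(t)}_{u-t}\|_2^2\lesssim\Delta^2+\int_t^uf(v)\,dv.$$

By (B.3), the same bound holds for $f(u)$. Since $f$ is bounded on $[t,t+T]$, Grönwall's inequality gives $f\lesssim\Delta^2$. Together with (B.3), this proves the lemma. ∎

**§ Size of the flow.**

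**Lemma 3.** *There are random variables $G_t\ge0$ with $\sup_t\|G_t\|_4<\infty$ such that $|\Phi^{(t)}_1|\le e^{-a}|X_t|+G_t$ almost surely.*

*Proof.* The function $\rho(x)=\sqrt{1+|x|^2}$ satisfies $\nabla\rho=x/\rho$ and $\nabla^2\rho\preceq I$. Since $|x|^2/\rho\ge\rho-1$, Lemma 1 gives a constant $c\ge0$ with

$$\langle\nabla\rho,\boldsymbol b\rangle+\tfrac12\operatorname{tr}(\boldsymbol\sigma^\top\nabla^2\rho\,\boldsymbol\sigma)\le-a\rho+c.$$

Itô's formula for $e^{a(s-1)}\rho(\Phi^{(t)}_s)$ on $[0,1]$ then gives

$$\rho(\Phi^{(t)}_1)\le e^{-a}\rho(X_t)+c+M_t,\qquad M_t=\int_0^1e^{a(s-1)}\big\langle(\boldsymbol\sigma^\top\nabla\rho)(\Phi^{(t)}_s),dW^{(t)}_s\big\rangle.$$

The integrand is bounded by $\sqrt NK$, so $\sup_t\|M_t\|_4<\infty$ by (F2). As $|x|\le\rho(x)\le1+|x|$, we may take $G_t=1+c+|M_t|$. ∎

Lemma 3 and the triangle inequality give (Rec), with $D_t=|X_{t+1}-\Phi_1^{(t)}|$. Iterating it, we obtain for every integer $0\le n\le t$

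$$|X_t|\le e^{-an}|X_{t-n}|+\sum_{j=1}^ne^{-a(j-1)}\big(G_{t-j}+D_{t-j}\big).\tag{B.4}$$

**§ The WAPT property.** By Lemma 2 with $T=1$ and Lemma 3, there is a constant $C$ such that

$$\|G_{t-j}+D_{t-j}\|_2\le C+C\,h(t-j)\,m(t)\qquad(1\le j\le t).$$

Use (B.1) to fix $t_0$ with $C\int_{t_0}^\infty h\le\frac12$. For $t\ge t_0+1$, choose $n$ so that $t-n\in[t_0+1,t_0+2)$. Since $h$ is nonincreasing, $\sum_{j=1}^nh(t-j)\le\int_{t_0}^\infty h$. Taking $L^2$ norms in (B.4) and using $e^{-a}\le1$, we get

$$\|X_t\|_2\le m(t_0+2)+Ct+\tfrac12m(t).$$

This also holds trivially for $t<t_0+1$. The right side is nondecreasing in $t$, so it bounds $m(t)$ as well. Hence $m(t)\le2m(t_0+2)+2Ct$.

By (B.1), the bound in Lemma 2 is therefore bounded in $t$ and tends to zero. Since $\mathcal W_2(\mu_{t+s},S_s\mu_t)\le\|X_{t+s}-\Phi_s^{(t)}\|_2$, the first claim follows.

**§ Stability and compactness.** From now on $a=\alpha>0$. Taking $n=\lfloor t\rfloor$ in (B.4) gives $|X_t|\le A_t+B_t$, where

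$$A_t=\sum_{j=1}^ne^{-a(j-1)}G_{t-j},\qquad B_t=e^{-an}|X_{t-n}|+\sum_{j=1}^ne^{-a(j-1)}D_{t-j}.$$

The weights are summable, so $\sup_t\|A_t\|_4<\infty$. We have $\|X_{t-n}\|_2\le m(1)$, and we have just shown that $\|D_u\|_2$ is bounded and tends to zero. Hence $\|B_t\|_2$ is bounded, and it tends to zero by dominated convergence for series. In particular $\sup_t\|X_t\|_2<\infty$, which bounds the second moments of $x_k=X_{\tau_k}$.

Let $t_\ell\to\infty$. The sequence $(A_{t_\ell}^2)$ is bounded in $L^2$, and $B_{t_\ell}^2\to0$ in $L^1$. Both are therefore uniformly integrable, and so is $(|X_{t_\ell}|^2)$. By (F3),

$$\text{every sequence }(\mu_{t_\ell})\text{ with }t_\ell\to\infty\text{ has a }\mathcal W_2\text{-convergent subsequence.}\tag{B.5}$$

**§ The limit set.** Since $\|X_t-\overline X_t\|_2\to0$ by Lemma 2, $\Lambda$ is also the set of limit points of $\mu_t$ as $t\to\infty$. By (B.5), it is nonempty and $\operatorname{dist}(\mu_t,\Lambda)\to0$. It is also compact: given $\nu_\ell\in\Lambda$, choose $t_\ell\ge\ell$ with $\mathcal W_2(\mu_{t_\ell},\nu_\ell)\le1/\ell$ and apply (B.5).

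*Invariance.* Let $\mu_{t_\ell}\to\nu$ with $t_\ell\to\infty$, and fix $s\ge0$. The WAPT property and (F1) give $\mu_{t_\ell+s}\to S_s\nu$, so $S_s\nu\in\Lambda$. By (B.5), a subsequence of $(\mu_{t_\ell-s})$ converges to some $\nu'\in\Lambda$, and the same reasoning gives $S_s\nu'=\nu$. Thus $S_s\Lambda=\Lambda$.

*Chains.* Fix $\nu,\nu'\in\Lambda$ and $\eta,T>0$. Choose $t$ with $\mathcal W_2(\mu_t,\nu)<\eta$, large enough that for all $u\ge t$,

$$\operatorname{dist}(\mu_u,\Lambda)<\eta\qquad\text{and}\qquad\sup_{0\le s\le2T}\mathcal W_2(\mu_{u+s},S_s\mu_u)<\eta.$$

Choose $t'\ge t+T$ with $\mathcal W_2(\mu_{t'},\nu')<\eta$, and write $t'-t=ns$ with an integer $n\ge1$ and $s\in[T,2T]$. Pick $\nu_i\in\Lambda$ within distance $\eta$ of $\mu_{t+is}$, taking $\nu_0=\nu$ and $\nu_n=\nu'$. The triangle inequality through $S_s\mu_{t+is}$ and $\mu_{t+(i+1)s}$, together with (F1), gives

$$\mathcal W_2(S_s\nu_i,\nu_{i+1})\le(e^{2\lambda T}+2)\,\eta.$$

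Since $\eta$ is arbitrary, $\Lambda$ is ICT. This completes the proof of Theorem 1. ∎

### B.2 On the Meaning of the Limit Set

This subsection is not part of the proof. It adapts the familiar example of a circle flow with rest points (see [5]) to show that $\Lambda$ need not consist of limit points of solutions of (PSDE), even under all the hypotheses of [1].

Take $N=1$, identify $\mathbb R^2$ with $\mathbb C$, and let $\sigma=0$ and

$$b(re^{\mathrm i\theta})=\big(\min(r,1)(1-r)+8\mathrm i\,r|\sin\theta|\big)e^{\mathrm i\theta}.$$

This drift is Lipschitz and satisfies $\langle z,b(z)\rangle\le(1-|z|^2)/2$. Its solutions obey $\dot r=\min(r,1)(1-r)$ and $\dot\theta=8|\sin\theta|$, so each converges to $0$, $1$ or $-1$. Every limit point of every curve $s\mapsto S_s\nu$ is thus supported on these three points.

Let $\gamma_k=1/(2k)$, which satisfies condition (11) of [1] with $p=1$. Put $x_k=e^{\mathrm i\theta_k}$, where $\theta_0=0$ and

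$$\theta_{k+1}=\theta_k+8\gamma_{k+1}|\sin\theta_k|+\gamma_{k+1}^{3/2}.$$

By Taylor's formula, this is an instance of (PSAA) with $U_k=0$ and $|\varepsilon_k|=O(\sqrt{\gamma_k})$.

Suppose that $\theta_k$ increases to a finite limit $\theta_\infty$. Then $\sin\theta_\infty=0$, because $\sum_k\gamma_k=\infty$. The gap $g_k=\theta_\infty-\theta_k$ eventually satisfies $g_{k+1}\le(1-4\gamma_{k+1})g_k$, so $g_k=O(k^{-2})$. This contradicts $g_k\ge\gamma_{k+1}^{3/2}$. Hence $\theta_k\to\infty$ with vanishing increments, and $\Lambda$ contains $\delta_z$ for every $z$ on the unit circle.

## C Proof of the Application

*Proof of Corollary 1.* Let $\nu\in\Lambda$. By invariance, for each $s$ there is $\nu_s\in\Lambda$ with $\nu=S_s\nu_s$. The family $(\nu_s)$ is tight because $\Lambda$ is compact. For bounded Lipschitz $f$, locally uniform convergence therefore gives

$$\int f\,d\nu=\int\Big(\int f\,d(S_s\delta_x)\Big)\nu_s(dx)\longrightarrow\int f\,d\pi\qquad(s\to\infty).$$

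Hence $\Lambda=\{\pi\}$, and the claim follows from Theorem 1. ∎
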